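# Regression with fractional local to unity root errors and finitely valued innovations: an entropy threshold for exact recovery at almost every tempering parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the rates of De Brabanter and Sabzikar for regression with fractional local to unity root (FLUR) errors can be improved when the innovations take finitely many values. The innovation law, the non-integer memory parameter $d$ and the tempering parameter $\lambda$ are known, and $H$ denotes the entropy of an innovation. Fix a full rank $N\times p$ design whose last observation has leverage less than one. For all $\lambda$ outside a set of Hausdorff dimension zero, the coefficients can be recovered without error, with probability one, if $(N-p)\lambda>H$. If $(N-p)\lambda<H$, every estimator of every coefficient is wrong with probability one at almost every parameter value. For a piecewise polynomial trend with an unknown knot, and $\lambda_N$ outside a set of dimension zero, the threshold for exact recovery is $\lim N\lambda_N=H$.

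## 1 Introduction

This paper concerns the limits of estimation in regression models whose errors form a FLUR series. Such a series solves $(1-\rho B)^dX(t)=\zeta(t)$, where $B$ is the backward shift, the $\zeta(t)$ are i.i.d., and $\rho=e^{-\lambda}$ with $\lambda>0$. Thus

$$X(t)=\sum_{k\ge0}\rho^k\omega_k\,\zeta(t-k),\qquad \omega_k=\frac{\Gamma(k+d)}{\Gamma(d)\,k!}.\tag{1.1}$$

De Brabanter and Sabzikar [4] let $\lambda=\lambda_N\to0$ with $N\lambda_N\to\lambda_*$. They distinguish weak, moderate and strong tempering according as $\lambda_*=0$, $0<\lambda_*<\infty$ or $\lambda_*=\infty$. For a piecewise polynomial trend, their Theorem 4.2 gives a least squares error of order $N^{d-1/2}$ in the first two cases, for $0<d<1/2$, and of order $\lambda_N^{-d}N^{-1/2}$ in the third. The innovations need only have zero mean and unit variance.

We show that finitely valued innovations produce a further transition, inside the moderately tempered regime. Suppose that the error model is known, that $d\notin\mathbb Z$, and that $\lambda_N$ avoids a set of Hausdorff dimension zero. If $\lambda_*$ exceeds the innovation entropy $H$, the estimation error can be made exactly zero at a finite sample size. If $\lambda_*<H$, it cannot.

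For linear models we find the critical sample size. Take $d=0.3$ and $\lambda$ close to $0.025$, the values in the empirical example of [4], with $\pm1$ innovations. For almost every such $\lambda$, an unknown mean is determined by 29 observations and is not determined by 28.

The threshold has a simple interpretation. Each step into the past adds $H$ to the entropy of the innovations. It also contracts their effect on each of the $N-p$ residual coordinates by about $e^{-\lambda}$.

For untempered fractional errors with a smooth innovation density, Hallin et al. [8] proved local asymptotic normality, which excludes such behavior. Exact or unusually fast estimation with discrete noise was found by Davis and Rosenblatt [3] for autoregressions and by Gamboa and Gassiat [7] for blind deconvolution. Almost sure embedding theorems [1], and the related work [19], show that a generic linear map loses no information when its rank exceeds the dimension of the source. This gives the positive half of our regression theorem for Lebesgue almost every design matrix. It says nothing about a prescribed design, even a constant mean.

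When $d=1$ and the innovations are $\pm1$, the law of $X(t)$ is a Bernoulli convolution. The entropy threshold for its absolute continuity is due to Solomyak [17] for almost every $\lambda$, and to Shmerkin [16], using Hochman [10], outside a set of dimension zero. The remote past of a FLUR sample resembles a self-affine system whose linear part is a Jordan block. Such systems appear in [9, 14, 15].

A FLUR sample is not itself self-affine. The resemblance only shows that the innovations, given the residuals, have zero entropy rate. Our main step is to prove that their conditional entropy is exactly zero. The borrowed ideas are identified where they are used.

Section 2 states the properties of FLUR samples behind the threshold. Section 3 treats linear and nonparametric regression, and Section 4 the piecewise polynomial model. The proofs are in Appendix A.

Below, $C$ and $c$ are positive constants that may change between occurrences. A set is *thin* if it has Hausdorff dimension zero. Countable unions of thin sets are thin, and thin sets are Lebesgue null. We write $\mathsf H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Coordinate vectors are denoted by $\mathbf e_i$, integer parts of vectors are taken coordinatewise, and $x_{<n}=(x_0,\dots,x_{n-1})$. Estimators are Borel functions of the data.

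## 2 FLUR samples: Definitions and main properties

The following assumptions hold throughout.

**Assumption 1.** The $\zeta(t)$ are i.i.d. with zero mean, unit variance and values in a finite set $\mathcal A$. Their entropy is $H=\mathsf H(\zeta(0))$.

**Assumption 2.** $d\in\mathbb R\setminus\mathbb Z$. The values of $d$ and $\lambda$ and the innovation law are known.

Put $\xi_k=\zeta(N-k)$, $\xi=(\xi_k)_{k\ge0}$, and $\omega_k=0$ for $k<0$. The error vector is

$$\mathbf X=(X(1),\dots,X(N))^T=\sum_{k\ge0}\xi_kv_k,\qquad v_k=\big(\rho^{k-N+t}\omega_{k-N+t}\big)_{t=1}^N .$$

Our first theorem says when $r$ linear statistics of $\mathbf X$ reveal the entire infinite past.

**Theorem 2.1.** *Let $\Pi:\mathbb R^N\to\mathbb R^r$ be linear and onto, with $r\ge1$. There is a thin set $E$, depending on $\Pi$, $d$ and the innovation law, such that the following hold for $\lambda\notin E$.*

*(a) If $r\lambda>H$ and $\Pi\mathbf e_N\ne0$, then $\xi$ is almost surely equal to a Borel function of $\Pi\mathbf X$.*

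*(b) If $r\lambda<H$, then $\Pi\mathbf X$ has a density, and $\mathbb P(\xi=f(\Pi\mathbf X))=0$ for every Borel function $f$.*

Far above the threshold, and for polynomial detrending, no exceptional set is needed.

**Theorem 2.2.** *Let $d>0$ and let $q\ge0$ be an integer. There is $C_0=C_0(d,q,\mathcal A)$ such that, whenever $0<\lambda\le1$ and $n\lambda\ge C_0$, the sequence $\xi$ is almost surely a Borel function of the values $(1-B)^qX(t)$, $N-n<t\le N$.*

## 3 Linear and nonparametric regression models in fixed design with FLUR errors

Consider the model

$$\mathbf Y=W\theta+\mathbf X,\qquad\theta\in\mathbb R^p,\tag{3.1}$$

where $W$ is an $N\times p$ matrix of rank $p\ge1$.

**Theorem 3.1.** *Suppose that $\mathbf e_N$ is not in the column space of $W$. There is a thin set $E$, depending on $W$, $d$ and the innovation law, such that the following hold for $\lambda\notin E$.*

*(a) If $(N-p)\lambda>H$, there is an estimator with $\mathbb P_\theta(\hat\theta=\theta)=1$ for every $\theta$.*

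*(b) If $(N-p)\lambda<H$, then for every estimator and every $i$ we have $\mathbb P_\theta(\hat\theta_i=\theta_i)=0$ for Lebesgue almost every $\theta$. Moreover,*

$$\lim_{\varepsilon\downarrow0}\ \inf_{\hat\theta}\ \sup_\theta\ \mathbb P_\theta\big(|\hat\theta_i-\theta_i|>\varepsilon\big)=1.\tag{3.2}$$

The remaining results use the asymptotic framework of [4].

**Assumption 3.** $\lambda=\lambda_N>0$, $\lambda_N\to0$ and $N\lambda_N\to\lambda_*\in[0,\infty]$.

Fix $0<\tau<1$ and $q\ge1$. Let $\mathcal M$ be the class of all functions on $[0,1]$ that agree on $[1-\tau,1]$ with some polynomial of degree less than $q$. Nothing is assumed on $[0,1-\tau)$. We observe

$$Y(j)=\mu(j/N)+X(j),\qquad j=1,\dots,N.\tag{3.3}$$

**Theorem 3.2.** *There is a thin set $E$, depending only on $d$ and the innovation law, such that under Assumption 3 the following hold for all large $N$ with $\lambda_N\notin E$.*

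*(a) If $\tau\lambda_*>H$, some estimator returns $(\mu(j/N))_{j=1}^N$ with probability one for every $\mu\in\mathcal M$.*

*(b) If $\tau\lambda_*<H$, then for each $j$, every estimator of $\mu(j/N)$ is wrong with probability one at some infinitely differentiable $\mu\in\mathcal M$.*

*If $d>0$ and $\lambda_*=\infty$, part (a) holds without the condition $\lambda_N\notin E$.*

**Remark 3.3.** The following restrictions in Theorem 3.1 cannot be dropped.

(a) The condition on $W$ says that the last observation has leverage less than one. If it fails, $\zeta(N)$ is confounded with $\theta$, because $v_0=\mathbf e_N$.

(b) The set $E$ can be nonempty. Take $N=2$, $W=(1,1)^T$, $\pm1$ innovations, $d>2$ and $\lambda=\log d>H$. Then $v_1=W$, so $\zeta(1)$ is confounded with $\theta$.

(c) For $d=1$ and a constant mean, $(1-\rho B)Y(t)=(1-\rho)\theta+\zeta(t)$. The minimum of these values yields $\theta$ with probability tending to one, whatever $\lambda_N>0$ is. So part (b) fails for this integer value of $d$.

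**Remark 3.4.** Exact recovery uses unrounded data. The lower bound (3.2) shows that the minimax risk is positive below the threshold. We do not determine its order in $N$.

## 4 Piecewise polynomial regression model with FLUR errors

We now take (3.3) with the trend of [4, Section 4],

$$\mu(s)=\sum_{i=1}^qa_is^{i-1}+\sum_{i=1}^{p-q}a_{q+i}(s-\eta)_+^i,\qquad 1\le q<p.$$

The unknown parameter is $\theta=(a_1,\dots,a_p,\eta)$, where $0<\eta<1$ and some $a_{q+i}$ is nonzero.

**Theorem 4.1.** *There is a thin set $E$, depending only on $d$ and the innovation law, such that the following hold under Assumption 3 if $\lambda_N\notin E$ for all $N$.*

*(a) If $\lambda_*>H$, there are estimators with $\mathbb P_\theta(\hat\theta_N=\theta)=1$ for every $\theta$ and all $N\ge N_0(\theta)$.*

*(b) If $\lambda_*<H$, then for all large $N$, every estimator has $\mathbb P_\theta(\hat\theta_N=\theta)=0$ for all but countably many $\theta$.*

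*If $d>0$ and $\lambda_*=\infty$, part (a) holds without the condition $\lambda_N\notin E$.*

**Remark 4.2.** If $\lambda_N=c/N$, the condition $\lambda_N\notin E$ holds for all $N$ as soon as $c$ avoids the thin set $\bigcup_N NE$. The transition is then at $c=H$.

## A Proofs

We begin with four lemmas. Write $\mathsf H[U]=\mathsf H(\lfloor U\rfloor)$ and $\mathsf H[U\mid V]=\mathsf H(\lfloor U\rfloor\mid V)$. We use Pinsker's inequality, the lower semicontinuity of mutual information under weak convergence, and the following standard facts.

**(F1)** If $\mathbb E|U-f(V)|^2\le C$ for some $f$, then $\mathsf H[U\mid V]=O(1)$, since an integer vector with bounded second moment has bounded entropy. Consequently, $\mathsf H[U\mid V]$ changes by $O(1)$ if we add to $U$ a function of $V$ and a vector with bounded second moment.

**(F2)** Let $G$ be a fixed nondegenerate Gaussian vector, independent of the bounded vector $U$, and let $V$ be determined by $U$. The Gaussian channel bound gives $I(U;U+G\mid V)\le C\,\mathbb E|U-f(V)|^2$ for any $f$. Taking $V=\lfloor U\rfloor$ and using (F1), we obtain $I(U;U+G)=\mathsf H[U]+O(1)$.

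**(F3)** If $U$ takes at most $k$ values, then $\mathsf H(U\mid V)$ is uniformly continuous in the total variation distance between joint laws, with a modulus depending only on $k$. To see this, couple the two pairs and condition on whether they agree.

**Lemma A.1.** *Let $g_k=\Gamma(k+d-N+1)/k!$.*

*(i) There is a linear bijection $y\mapsto P_y$ from $\mathbb R^N$ to the polynomials of degree less than $N$ such that $\langle y,v_k\rangle=\rho^kg_kP_y(k)$ for all $k\ge0$.*

*(ii) Let $\Pi$ be as in Theorem 2.1, and let $A=\rho\exp(S)$, where $S$ is the $r\times r$ lower shift matrix. For large $n$ there are invertible matrices $M_n$ with*

$$\|M_n^{\pm1}\|\le Cn^C\rho^{\mp n},\qquad |M_n\Pi v_{n+j}|\le C(1+j)^C\rho^j\quad(j\ge0).$$

*For fixed $j,m\ge0$, as $n\to\infty$,*

$$M_n\Pi v_{n+j}\to A^j\mathbf e_1,\qquad M_nM_{n+m}^{-1}\to A^m.$$

**Proof of Lemma A.1.** For $0\le i<N$,

$$\omega_{k-i}=\frac{g_k}{\Gamma(d)}\prod_{l=0}^{i-1}(k-l)\prod_{l=i+1}^{N-1}(k+d-l).$$

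The polynomial on the right vanishes at $0,\dots,i-1$. It does not vanish at $i$, because $d\notin\mathbb Z$. These $N$ polynomials therefore form a basis, which proves (i).

After a fixed invertible change of coordinates in $\mathbb R^r$, we have $\Pi v_k=\rho^kg_k(P_i(k))_{i=1}^r$, where the $P_i$ are monic with distinct degrees $n_i<N$. The polynomial vector $\mathbf P_n(x)=(n^{-n_i}P_i(n+nx))_i$ converges to $((1+x)^{n_i})_i$. Hence the matrix $V_n$ with columns $\mathbf P_n^{(l)}(0)$, $0\le l<r$, converges to an invertible matrix of Vandermonde type. Put

$$M_n=\rho^{-n}g_n^{-1}\operatorname{diag}(n^l)_{0\le l<r}\,V_n^{-1}\operatorname{diag}(n^{-n_i}).$$

Expanding $\mathbf P_n(j/n)$ at zero gives

$$M_n\Pi v_{n+j}=\rho^j\frac{g_{n+j}}{g_n}\Big\{(j^l/l!)_{0\le l<r}+O(j^N/n)\Big\}.$$

Since $g_k\sim k^{d-N}$ and $A^j\mathbf e_1=\rho^j(j^l/l!)_{0\le l<r}$, the bounds and the first limit follow. The matrix $M_nM_{n+m}^{-1}$ sends $M_{n+m}\Pi v_{n+m+j}$ to $M_n\Pi v_{n+m+j}$. This gives the second limit, because the vectors $A^j\mathbf e_1$, $0\le j<r$, form a basis. ∎

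The next lemma is a Jordan block version of Hochman's dimension and entropy growth theorems [10]. The dichotomy between entropy growth and an invariant direction comes from [11], and the role of $I(\alpha_0;Z)$ from Feng and Hu [6]. We give a direct proof by Gaussian smoothing.

**Lemma A.2.** *Let $A$ be an $r\times r$ lower triangular matrix with constant diagonal $e^{-\kappa}<1$ and nonzero subdiagonal entries. Let $\alpha_k$ be i.i.d. finitely valued vectors with entropy $H_\alpha$, and let $Z=\sum_{k\ge0}A^k\alpha_k$. Suppose that, for some $c>0$ and all large $n$, distinct values of $\alpha_{<n}$ give first coordinates of $\sum_{k<n}A^k\alpha_k$ at distance at least $c^n$. Then:*

*(i) $\lim_m\mathsf H[A^{-m}Z]/m=I(\alpha_0;Z)=\min(H_\alpha,r\kappa)$.*

*(ii) If $H_\alpha<r\kappa$, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m\ge1$ and all random $w\in[0,1]^r$ independent of $Z$,*

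$$\mathsf H[A^{-m}w]\le\varepsilon m+C_\varepsilon\big\{\mathsf H[A^{-m}(w+Z)]-\mathsf H[A^{-m}Z]+C\big\}.$$

**Proof of Lemma A.2.**

*Step 1: smoothing.* Let $\gamma_k$ be independent standard Gaussian vectors, independent of everything else. Put

$$Z_n=Z+\sum_{k\ge n}A^k\gamma_k,\qquad T_n=A^{-n}Z_n,\qquad F(n)=I(Z;Z_n).$$

The Gaussian part of $T_n$ has a fixed law. By (F1) and (F2), both $\mathsf H[A^{-n}Z]$ and $\mathsf H[T_n]$ equal $F(n)+O(1)$. Conditioning on $\alpha_{<n}$ and rescaling gives

$$I(\alpha_{<n};Z_i)=F(i)-F(i-n),\qquad i\ge n.\tag{A.1}$$

Now $Z_i$ is $Z_{i+1}$ plus independent noise, and $Z_i\to Z$. Data processing and lower semicontinuity show that $F(i)-F(i-1)=I(\alpha_0;Z_i)$ increases to $h:=I(\alpha_0;Z)$. Thus $F(n)/n\to h\le H_\alpha$. Counting the possible values of $\lfloor A^{-n}Z\rfloor$ also gives $h\le r\kappa$.

*Step 2: asymptotic periods.* Let $D_n(u)$ be the total variation distance between the laws of $T_n$ and $T_n+u$. In law, $T_{n+1}$ is $T_n$ plus an independent vector. Also $T_n=AT_{n+1}+\gamma_n$. Therefore

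$$D_{n+1}(u)\le D_n(u),\qquad D_n(Au)\le D_{n+1}(u).$$

The limit $D=\lim D_n$ is symmetric, subadditive and at most $C|u|$, so it is continuous. Hence $\Lambda=\{u:D(u)=0\}$ is a closed additive group with $A\Lambda\subset\Lambda$.

If $u\ne0$, then $A^ku\to0$ and the line through $A^ku$ converges to the eigenline $\mathbb R\mathbf e_r$. Taking integer multiples, we see that either $\Lambda=\{0\}$ or $\mathbf e_r\in\Lambda$.

*Step 3: the case $\mathbf e_r\in\Lambda$.* The first $r-1$ coordinates form a system of the same kind, which we mark with a bar. For $r=1$, put $\bar F=0$ and $\bar h=0$. We claim that

$$h\ge\bar h+\kappa.\tag{A.2}$$

Let $Q_i=\lfloor T_i\rfloor$. In this step the $O(1)$ terms are uniform in $i$ and $m$. Since $T_i=A^mT_{i+m}+\sum_{k<m}A^k\gamma_{i+k}$, we have $\mathsf H(Q_i\mid Q_{i+m})=O(1)$. Thus

$$\mathsf H(Q_{i+m}\mid Q_i)=F(i+m)-F(i)+O(1)\le mh+O(1).$$

On the other hand,

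$$\mathsf H(\bar Q_{i+m}\mid Q_i)\ge\mathsf H(\bar Q_{i+m}\mid\alpha_{<i})-\mathsf H(Q_i\mid\alpha_{<i})=\bar F(m)+O(1).$$

Let $R=\lfloor e^{\kappa m}\rfloor$, let $b\in\{0,\dots,R-1\}$ be the last coordinate of $Q_{i+m}$ modulo $R$, and put $V=Q_{i+m}-b\mathbf e_r$. As $|A^mb\mathbf e_r|\le1$, we have $\mathsf H(Q_i\mid V)=O(1)$.

The laws of $Q_{i+m}$ and $Q_{i+m}+\mathbf e_r$ are at distance at most $D_{i+m}(\mathbf e_r)$, which tends to zero as $i\to\infty$. So $b$ becomes conditionally uniform given $V$, and $\mathsf H(b\mid V)\to\log R$. For large $i$ this gives

$$\mathsf H(Q_{i+m}\mid\bar Q_{i+m},Q_i)\ge\mathsf H(b\mid V)-\mathsf H(Q_i\mid V)\ge\kappa m-O(1).$$

The last three displays imply $mh\ge\bar F(m)+\kappa m-O(1)$, and (A.2) follows.

*Step 4: the case $\Lambda=\{0\}$.* Let $w$ be any bounded random vector independent of $Z$ and the $\gamma_k$. Put $w_i=A^{-i}w$, $K_i=\lfloor w_i\rfloor$ and $J_i=I(w;w+Z_i)$. The sequence $J_i$ is nondecreasing. We claim that

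$$\mathsf H(K_m\mid K_0)\le\varepsilon m+C_\varepsilon(1+J_m-J_0),\tag{A.3}$$

with $C_\varepsilon$ independent of $w$ and $m$.

For $i\ge l$, the chain rule, data processing and (F2) give

$$\begin{aligned}I_i:=I(w;w+Z_i\mid K_i)&\le I(w;w+Z_{i-l}\mid K_i)+I(w;w+Z_i\mid w+Z_{i-l})\\&\le C\|A^l\|^2+J_i-J_{i-l}.\end{aligned}$$

Let $w_i'$ be a conditionally independent copy of $w_i$ given $K_i$. Pinsker's inequality and the triangle inequality give

$$\mathbb ED(w_i-w_i')\le\mathbb ED_i(w_i-w_i')\le\sqrt{2I_i}.$$

Here $w_i-w_i'\in[-1,1]^r$, and $D$ is continuous and positive away from zero. So for each $k$ there is $\delta>0$ such that $I_i\le2\delta$ implies $\mathbb E|A^{-k}(w_i-w_i')|^2\le1$. By (F1), this implies $\mathsf H(K_{i+k}\mid K_i)\le C_1$, where $C_1$ depends only on $r$.

Choose $k>C_1/\varepsilon$, then $\delta$, and then $l$ with $C\|A^l\|^2\le\delta$. At most $l+l(J_m-J_0)/\delta$ indices $i\le m$ have $I_i>2\delta$. For all $i$ and all $j\le k$, the entropy $\mathsf H(K_{i+j}\mid K_i)$ is bounded in terms of $k$ and $A$. Summing over $i=0,k,2k,\dots$ proves (A.3).

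Apply (A.3) to an independent copy $w$ of $A^{-n}\sum_{k<n}A^k\alpha_k$. By (A.1), $J_m\le nh$ and $J_0=nh+o(n)$. Also $\mathsf H(K_0)=nh+o(n)$. By separation, there is a fixed integer $b$ such that $\mathsf H(K_{bn})=nH_\alpha$ for large $n$. Hence $H_\alpha\le h+b\varepsilon$ for every $\varepsilon>0$, and $h=H_\alpha$.

*Step 5: conclusion.* We use induction on $r$. If $\Lambda=\{0\}$, Steps 1 and 4 give (i). Otherwise, note that for $r\ge2$ separation makes the projection of the digits injective. The induction hypothesis and (A.2) give

$$h\ge\min(H_\alpha,(r-1)\kappa)+\kappa,$$

which also holds for $r=1$. Since $h\le\min(H_\alpha,r\kappa)$, we obtain $h=r\kappa\le H_\alpha$. This proves (i).

It also shows that $H_\alpha<r\kappa$ forces $\Lambda=\{0\}$. Part (ii) then follows from (A.3), since (F2) gives $J_m=\mathsf H[A^{-m}(w+Z)]-\mathsf H[A^{-m}Z]+O(1)$. ∎

The next two lemmas supply the exceptional sets. Both use the following observation. If $E_n$ is covered by $Ce^{an}$ intervals of length $Ce^{-bn}$, then $\limsup E_n$ has dimension at most $a/b$. We write $\psi(\delta)$ for quantities that tend to zero with $\delta$. Part (i) below follows the parameter exclusion in [10].

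**Lemma A.3.** *Let $\mathcal C\subset\mathbb R$ be finite, and let $\beta_j\equiv1$ or $\beta_j=\omega_j$. For $\rho\in(0,1)$ outside a thin set:*

*(i) There is $c>0$ such that, for all large $n$, $|\sum_{j<n}c_j\beta_j\rho^j|\ge c^n$ whenever $c_0,\dots,c_{n-1}\in\mathcal C$ are not all zero.*

*(ii) $\sum_jc_j\beta_j\rho^j\ne0$ whenever $c_j\in\mathcal C$ and $\{j:c_j\ne0\}$ is nonempty and has lower density zero.*

**Proof of Lemma A.3.** Restrict $\rho$ to $[a,b]\subset(0,1)$ and fix $b<b_1<1$. Divide any series in question by its first nonzero term. Since $|\omega_j|\asymp(1+j)^{d-1}$, the result is $f(z)=1+\sum_{j\ge1}f_jz^j$ with $|f_j|\le C(1+j)^C$, uniformly over these series.

By Jensen's formula, $f$ has boundedly many zeros $z_i$ in $|z|<b_1$. Divide out their Blaschke factors for this disc and apply Harnack's inequality. This gives $|f(x)|\ge c\prod_i|x-z_i|$ on $[a,b]$. So there is a fixed $K$ such that, for small $t$, the set $\{x\in[a,b]:|f(x)|\le t\}$ is covered by $K$ intervals of length $Ct^{1/K}$.

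In (i), the first nonzero term has modulus at least $(a/2)^n$ for large $n$. The inequality at level $n$ therefore fails only on $K|\mathcal C|^n$ intervals of length $C(2c/a)^{n/K}$. The set where it fails infinitely often has dimension tending to zero with $c$. Intersecting over $c$ proves (i).

For (ii), fix the index of the first nonzero term and fix $\delta>0$. Suppose that $f(\rho)=0$. For infinitely many $n$, the truncation of $f$ to degrees below $n$ has at most $\delta n$ nonzero coefficients and has modulus at most $b_1^n$ at $\rho$. There are at most $e^{\psi(\delta)n}$ such truncations. These $\rho$ thus form a set of dimension at most $K\psi(\delta)/\log(1/b_1)$. Let $\delta\to0$ and take the union over the first index. ∎

The last lemma adapts the argument of Erdős [5] and Kahane [12]. See [18] for diagonalizable self-affine systems.

**Lemma A.4.** *Fix $N$ and an integer $s\ge1$. For $\rho$ outside a thin set there is $\sigma>0$ such that*

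$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{j\ge0}\xi_{sj}\langle y,v_{sj}\rangle\Big)\Big|\le C|y|^{-\sigma},\qquad y\in\mathbb R^N\setminus\{0\}.$$

**Proof of Lemma A.4.** Let $a_0$ be the difference of two distinct atoms of $\zeta(0)$, and put $x_j=a_0\langle y,v_{sj}\rangle/2\pi$. The left side is at most

$$\prod_j\{1-c\operatorname{dist}(x_j,\mathbb Z)^2\}.\tag{A.4}$$

Let $\varrho=\rho^s$ and let $\mathcal S$ be the left shift on sequences. By Lemma A.1, $x_j=g_{sj}b_j$, where $(\mathcal S-\varrho)^Nb=0$ and $\|b\|:=\max_{j<N}|b_j|\asymp|y|$.

Restrict $\varrho$ to a compact subinterval of $(0,1)$. For any two pairs $(\varrho,b)$ and $(\varrho',b')$, the operator $(\mathcal S-\varrho)^N(\mathcal S-\varrho')^N$ annihilates $b-b'$. The ratios $|g_{s(j+1)}/g_{sj}|$ are bounded above and below. Hence

$$|x_j-x_j'|\le C_1\max_{1\le i\le2N}|x_{j+i}-x_{j+i}'|.\tag{A.5}$$

Put $\varepsilon=1/(4C_1+4)$, and call $j$ *bad* if $\operatorname{dist}(x_j,\mathbb Z)\ge\varepsilon$. Let $E_{n,\delta}$ be the set of $\varrho$ for which some $b$ with $e^n\le\|b\|<e^{n+1}$ has at most $\delta n$ bad indices.

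We count the sequences $(k_j)$ of integers nearest to $(x_j)$ that arise in this way. For $j\ge C_2n$ we have $|x_j|<\varepsilon$ and $k_j=0$. So there are at most $e^{\psi(\delta)n}$ choices of the bad set. Fix one and proceed downwards in $j$. By (A.5), the values $k_{j+1},\dots,k_{j+2N}$ leave at most $C_1+2$ choices for $k_j$. They leave only one if none of $j,\dots,j+2N$ is bad. Altogether there are at most $e^{\psi(\delta)n}$ sequences.

Suppose that two pairs give the same sequence. Then $|b_j-b_j'|\le C$ for $j<2N$, so $\|(\mathcal S-\varrho')^Nb\|\le C$. On $\ker(\mathcal S-\varrho)^N$, the operator $\mathcal S-\varrho'$ is the scalar $\varrho-\varrho'$ plus a bounded nilpotent operator. If $\varrho\ne\varrho'$, its inverse has norm at most $C|\varrho-\varrho'|^{-N}$. Therefore $|\varrho-\varrho'|\le Ce^{-n/N^2}$.

It follows that $\bigcap_{\delta>0}\limsup_nE_{n,\delta}$ is thin. Outside this set, there is $\delta>0$ such that (A.4) is at most $(1-c\varepsilon^2)^{\delta n}$ for all large $n$. This is the required decay. ∎

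**Proof of Theorem 2.1(a).** Let $y$ be a row of $\Pi$ with $y_N\ne0$. For a bounded sequence $\Delta$,

$$\sum_k\Delta_k\langle y,v_k\rangle=\sum_jc_j\omega_j\rho^j,\qquad c_j=\sum_{i=0}^{N-1}y_{N-i}\Delta_{j+i}.$$

Suppose that the support of $\Delta$ is nonempty and has lower density zero. Then some nonzero $\Delta_j$ is followed by $N-1$ zeros, so $c_j\ne0$. The support of $(c_j)$ also has lower density zero.

Apply Lemma A.3 with $\mathcal C$ containing every value of $c_j$ that arises from $\Delta_k\in(\mathcal A-\mathcal A)-(\mathcal A-\mathcal A)$. Outside a thin set, sequences $\Delta$ with values in $\mathcal A-\mathcal A$ have two properties.

**(P1)** For large $n$, distinct $\Delta_{<n}$ give sums $\sum_{k<n}\Delta_k\Pi v_k$ at distance at least $c^n$.

**(P2)** If $\sum_k\Delta_k\Pi v_k=0$ and the support of $\Delta$ has lower density zero, then $\Delta=0$.

Exclude also the thin set of Lemma A.3 for $\beta_j\equiv1$ and $\mathcal C=\mathcal A-\mathcal A$. With $A$ as in Lemma A.1, both parts of Lemma A.2 apply to $Z=\sum_j\xi_jA^j\mathbf e_1$. In particular, $I(\xi_0;Z)=H$.

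Let $\xi'$ be a conditionally independent copy of $\xi$ given $\Pi\mathbf X$, and put $\Delta=\xi-\xi'$. Then $\sum_k\Delta_k\Pi v_k=0$. It suffices to prove that $\Delta=0$ almost surely, since the conditional law of $\xi$ is then a point mass. Put $R_n=\sum_{k\ge n}\xi_k\Pi v_k$ and define $R_n'$ likewise.

*Step 1: $\mathsf H(\xi'_{<n}\mid\xi_{<n})=o(n)$.* The vector $M_k(R_k'-R_n)$ is a function of $(\xi'_{<k},\xi_{<n})$. By Lemma A.1, the pair $(\xi_k',M_k(R_k'-R_n))$ converges in law to $(\xi_0,Z)$ as $\min(k,n-k)\to\infty$. Lower semicontinuity gives $\mathsf H(\xi_k'\mid\xi'_{<k},\xi_{<n})\to0$ in the same limit. Sum over $k<n$.

*Step 2: $\mathsf H(\Delta_{<n})=o(n)$.* Put $V=R_n'-R_n=\sum_{k<n}\Delta_k\Pi v_k$. The idea is that $V$ is nearly independent of $R_n$, while adding it to $R_n$ does not change the law. Since $\xi_{<n}$ is independent of $\xi_{\ge n}$, Step 1 gives

$$I(V;\xi_{\ge n})\le\mathsf H(\xi'_{<n}\mid\xi_{<n})=o(n).\tag{A.6}$$

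For $i\ge n$ put

$$K_i=\lfloor M_iV\rfloor,\quad w_i=M_iV-K_i,\quad Q_i=\lfloor M_iR_n'\rfloor,\quad\mathcal G_i=(K_i,\xi_n,\dots,\xi_{i-1}).$$

By (P1) and the bound on $M_i^{-1}$, there is a constant $b$ such that $K_i$ determines $\Delta_{<n}$ when $i\ge n+bn$ and $n$ is large.

Fix $\varepsilon>0$ and $m\ge1$. Let $L=\lceil bn/m\rceil$, and let $i$ range over $n,n+m,\dots,n+(L-1)m$. We take $n$ large in terms of $m$. The constants $C$ and $O(1)$ below do not depend on $m$.

Write $Z^{(i)}=\sum_{j<m}\xi_{i+j}A^j\mathbf e_1$. Lemma A.1 and the identity $R_n'=V+R_n$ show that, up to functions of $\mathcal G_i$,

$$\begin{gathered}M_iR_n'=O(1),\qquad M_{i+m}V=A^{-m}w_i+O(1),\\ M_{i+m}R_n'=A^{-m}(w_i+Z^{(i)})+O(1).\end{gathered}\tag{A.7}$$

Let $\iota_i$ be the mutual information between $(V,\xi_n,\dots,\xi_{i-1})$ and the block $(\xi_i,\dots,\xi_{i+m-1})$. By the chain rule and (A.6), $\sum_i\iota_i=o(n)$.

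Replace this block by an independent copy. By Pinsker's inequality and (F3), this changes $\mathsf H[A^{-m}(w_i+Z^{(i)})\mid\mathcal G_i]$ by at most $\varphi_m(\iota_i)$, where $\varphi_m$ is bounded and tends to zero at zero. Hence $\sum_i\varphi_m(\iota_i)=o(n)$. Replacing the independent copy of $Z^{(i)}$ by an independent copy of $Z$ costs a further $O(1)$, by (F1).

We can now apply Lemma A.2(ii) to the conditional law of $w_i$ given $\mathcal G_i$. Averaging and using (A.7), we obtain

$$\mathsf H(K_{i+m}\mid\mathcal G_i)\le\varepsilon m+C+C_\varepsilon\big\{\mathsf H(Q_{i+m}\mid\mathcal G_i)-\mathsf H[A^{-m}Z]+C+\varphi_m(\iota_i)\big\}.\tag{A.8}$$

By (A.7), Lemma A.1 and (F1), both $\mathsf H(Q_i\mid\mathcal G_i)$ and $\mathsf H(Q_i\mid Q_{i+m})$ are $O(1)$. Hence

$$\sum_i\mathsf H(Q_{i+m}\mid\mathcal G_i)\le\sum_i\{\mathsf H(Q_{i+m})-\mathsf H(Q_i)+C\}\le LmH+CL.$$

The last inequality holds because $\xi'_n,\dots,\xi'_{n+Lm-1}$ determine $Q_{n+Lm}$ up to a bounded error.

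For the left side of (A.8), boundedness of $K_n$ and (A.6) give

$$\sum_i\mathsf H(K_{i+m}\mid\mathcal G_i)\ge\mathsf H(K_{n+Lm}\mid K_n,\xi_{\ge n})\ge\mathsf H(\Delta_{<n})-o(n).$$

Summing (A.8) therefore yields

$$\limsup_n\frac{\mathsf H(\Delta_{<n})}n\le b\Big\{\varepsilon+\frac Cm+C_\varepsilon\Big(H-\frac{\mathsf H[A^{-m}Z]}m+\frac Cm\Big)\Big\}.$$

Let $m\to\infty$, using Lemma A.2(i), and then let $\varepsilon\to0$.

*Step 3: $\Delta=0$.* As the $\xi_k$ are independent,

$$\sum_{k<n}I(\xi_k;\Delta_k)\le I(\xi_{<n};\Delta_{<n})=o(n).$$

The variables $\xi_k$ and $\xi_k-\Delta_k$ have the same centered law. Pinsker's inequality thus gives

$$\mathbb E\Delta_k^2=2\operatorname{Cov}(\xi_k,\Delta_k)\le C\sqrt{I(\xi_k;\Delta_k)}.$$

So $n^{-1}\sum_{k<n}\mathbb E\Delta_k^2\to0$. By Fatou's lemma, the support of $\Delta$ almost surely has lower density zero. Property (P2) gives $\Delta=0$. ∎

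**Proof of Theorem 2.1(b).** We use Shmerkin's device [16] of splitting a series into a part with Fourier decay and a part of full dimension. Exclude the thin sets of Lemma A.4 for all $s$, and that of Lemma A.3 for $\beta_j\equiv1$ and $\mathcal C=\mathcal A-\mathcal A$.

Choose $s$ with $(s-2)H>sr\lambda$. Write $\Pi\mathbf X=U_0+U_1+U_2$, where the three independent terms collect the indices $k\equiv0$, $k\equiv1$ and $k\not\equiv0,1\pmod s$. The characteristic function of $U_0$ is $O(|y|^{-\sigma})$ for some $\sigma\in(0,1)$.

Put $\xi_k^*=\xi_k\mathbf 1\{k\not\equiv0,1\}$. Apply Lemma A.2(i) to the matrix $A^s$ and the digits $\sum_{i<s}\xi^*_{sj+i}A^i\mathbf e_1$. By Lemma A.3, they satisfy the separation condition and have entropy $(s-2)H$. Thus, for multiples $m$ of $s$,

$$w:=A^{-m}\sum_{k<m}\xi_k^*A^k\mathbf e_1\quad\text{satisfies}\quad\mathsf H[w]=r\lambda m+o(m).$$

Fix a small $\varepsilon>0$. Call a value of $\lfloor w\rfloor$ *light* if its probability is at most $e^{-(r\lambda-\varepsilon)m}$. There are at most $e^{r\lambda m+o(m)}$ values in all, and at most $e^{(r\lambda-\varepsilon)m}$ are not light. The entropy estimate then forces the probability of a light value to tend to one. Take $m$ so large that it exceeds $1-\varepsilon$.

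Starting at a sufficiently large multiple $n_1$ of $s$, divide the indices into blocks of length $m$. Each block has its own independent copy of $w$. Let $\Omega_{l_0}$ be the event that, for every $l\ge l_0$, at least $(1-2\varepsilon)l$ of the first $l$ blocks are light. By the strong law, $\mathbb P(\Omega_{l_0})\to1$.

Let $\mathcal B$ be any ball of radius $e^{-(\lambda+\varepsilon)ml}$, with $l$ large. Then $M_n\mathcal B$ has diameter at most one for $n_1\le n\le n_1+lm$.

Consider two sequences that both give $U_2\in\mathcal B$ and that agree before the block $[n,n+m)$, one of the first $l$. Apply $M_{n+m}$ to the difference of their sums. By Lemma A.1, their values of $w$ on this block differ by at most a constant independent of $m$. So, given any past, the probability of a light block compatible with $U_2\in\mathcal B$ is at most $Ce^{-(r\lambda-\varepsilon)m}$. Multiplying these bounds and summing over the positions of the light blocks gives

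$$\mathbb P(\Omega_{l_0},\,U_2\in\mathcal B)\le2^l\big(Ce^{-(r\lambda-\varepsilon)m}\big)^{(1-2\varepsilon)l}.$$

For $\varepsilon$ small and $m$ large, the measure $\nu=\mathbb P(\Omega_{l_0},U_2\in\cdot)$ therefore gives mass $O(u^t)$ to every ball of radius $u$, for some $t>r-\sigma$. Its Riesz energy of order $r-\sigma$ is finite. This energy is a constant multiple of $\int|\hat\nu(y)|^2|y|^{-\sigma}dy$ [13, Chapter 3]. So the convolution of $\nu$ with the law of $U_0$ has a square integrable Fourier transform and is absolutely continuous. Letting $l_0\to\infty$ shows that $U_0+U_2$ has a density. Hence $\Pi\mathbf X$ has one too.

Finally, let $\xi^{(1)}=(\xi_{sj+1})_{j\ge0}$. The law of $(\Pi\mathbf X,\xi^{(1)})$ is absolutely continuous with respect to the product of Lebesgue measure and the nonatomic law of $\xi^{(1)}$. The graph of any Borel function of the first coordinate is null for this product. This proves the last assertion. ∎

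**Proof of Theorem 2.2.** Suppose that two $\mathcal A$-valued sequences $\zeta,\zeta'$ give the same observations. Put $z=(1-B)^q(\zeta-\zeta')$ and $x=(1-\rho B)^{-d}z$. Then $z$ takes values in a fixed finite set, $|x(t)|\le C\lambda^{-d}$, and $x(t)=0$ for $N-n<t\le N$.

The $j$th coefficient of $(1-\rho B)^d$ is $O(\rho^jj^{-d-1})$. So $|z(t)|\le C(n\lambda)^{-d-1}$ for $N-n/2<t\le N$, and these values vanish if $C_0$ is large.

Suppose that $k_0\ge n/2$ is the first index with $z(N-k_0)\ne0$. Use Lemma A.1(i) with $n$ in place of $N$. For $k\ge k_0$ we have $|g_{k+1}/g_k|=|k+1+d-n|/(k+1)\le1$. Hence every polynomial $P$ of degree less than $n$ with $P(0)=1$ satisfies

$$|z(N-k_0)|\le C\sum_{j\ge1}\rho^j|P(j)|.$$

As in work on multiple zeros of series with bounded coefficients [2], we use Chebyshev polynomials. Let $m=\lfloor n/2\rfloor$, let $\mathcal U_{m-1}$ be the Chebyshev polynomial of the second kind, and set

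$$P(j)=m^{-4}\,\mathcal U_{m-1}\big(\sqrt{1-u}\big)^4,\qquad u=\frac{\lambda j}{8m}.$$

This is a polynomial of degree $2m-2$ with $P(0)=1$. For $0<u\le1$, we have $|\mathcal U_{m-1}(\sqrt{1-u})|^2\le1/u$. For $u>1$, factoring over the zeros bounds the same quantity by $(4u)^{m-1}$. In both cases,

$$|P(j)|\le(m^2u)^{-2}e^{8mu}=64(m\lambda j)^{-2}\rho^{-j}.$$

Thus $|z(N-k_0)|\le C(n\lambda)^{-2}$, a contradiction for large $C_0$.

So $z=0$, and $\zeta-\zeta'$ is a bounded polynomial on $t\le N$, hence a constant. The observation map is therefore injective on the Borel set of sequences whose backward averages tend to zero. This set has probability one, and an injective Borel map between standard Borel spaces has a Borel inverse. ∎

**Proof of Theorem 3.1.** Let $r=N-p$, and choose $\Pi$ whose kernel is the column space of $W$. In case (a), Theorem 2.1(a) recovers $\xi$ from $\Pi\mathbf Y=\Pi\mathbf X$. This gives $\mathbf X$ and then $\theta$.

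For (b), put $U=\Pi\mathbf X$ and $\beta=(W^TW)^{-1}W^T\mathbf X$. Apply Theorem 2.1 also to the maps $\mathbf X\mapsto(U,\beta_i)$, which have rank $r+1$, and exclude $\lambda=H/(r+1)$. We claim that

$$\mathbb P(\beta_i=f(U))=0\quad\text{for every Borel }f.\tag{A.9}$$

If $(r+1)\lambda<H$, this holds because $(U,\beta_i)$ has a density. If $(r+1)\lambda>H$, then $\xi=g(U,\beta_i)$ almost surely for some Borel $g$. The event in (A.9) then implies $\xi=g(U,f(U))$, which has probability zero by Theorem 2.1(b).

Any estimator can be written as $\hat\theta_i=t(U,\theta+\beta)$. By Fubini's theorem and (A.9),

$$\int\mathbb P_\theta(\hat\theta_i=\theta_i)\,d\theta=\int\mathbb P\big(\beta_i=b_i-t(U,b)\big)\,db=0.$$

Now give $\theta$ a standard Gaussian prior. The posterior law of $\theta_i$ almost surely has no atoms, since otherwise selecting a largest atom would contradict the last display. The largest posterior mass of an interval of length $2\varepsilon$ therefore tends to zero almost surely. Its expectation bounds $\inf_\theta\mathbb P_\theta(|\hat\theta_i-\theta_i|\le\varepsilon)$ for every estimator. Dominated convergence gives (3.2). ∎

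**Proof of Theorem 3.2.** There are $n=\lfloor N\tau\rfloor+1$ design points in $[1-\tau,1]$. For $n>q$, the possible mean vectors form a subspace of codimension $n-q$ that does not contain $\mathbf e_N$. Each of its elements comes from an infinitely differentiable member of $\mathcal M$. For each $j$, the value $\mu(j/N)$ is a coefficient in a suitable basis of this subspace.

Since $(n-q)\lambda_N\to\tau\lambda_*$, Theorem 3.1 gives (a) and (b). Only countably many designs are involved, so one thin set serves for all of them. The last assertion follows from Theorem 2.2, applied to the $q$th differences of the last $n$ observations. ∎

**Proof of Theorem 4.1.** For $p+2\le J\le N-p-2$, let $L_J$ be the space of vectors that are polynomials of degree at most $p$ on each of $\{1,\dots,J\}$ and $\{J+1,\dots,N\}$. For fixed $\theta$ and large $N$, the mean vector lies in some $L_J$. Each sum $L_J+L_{J'}$ has dimension at most $4p+4$ and does not contain $\mathbf e_N$. Let $E$ be the countable union of the thin sets of Theorem 2.1 for maps with these kernels and for the identity maps.

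Suppose that $\lambda_*>H$ and $N$ is large. There is a Borel set $\Omega_0$ of probability one on which $\xi\mapsto\mathbf X$ is injective modulo every $L_J+L_{J'}$. The map $(\xi,u)\mapsto\mathbf X+u$ is then injective on $\Omega_0\times\bigcup_JL_J$. Its Borel inverse recovers the mean vector. If $d>0$ and $\lambda_*=\infty$, we can instead apply Theorem 2.2 to the $(p+1)$th differences of the last $\lceil C_0/\lambda_N\rceil+p+1=o(N)$ observations. This needs no exceptional set.

The first and last $p+1$ entries of the mean vector give the polynomial pieces $P_-$ and $P_+$. The knot is a root of the nonzero polynomial $P_+-P_-$. For large $N$, more than $p$ design points lie between $\eta$ and any other root in $(0,1)$. So $\eta$ is the only such root that reproduces the mean vector. This determines $\eta$, and then all the $a_i$, proving (a) and the last assertion.

If $\lambda_*<H$, then $\mathbf X$ has a density for large $N$, by Theorem 2.1(b). The sets $\{y:\hat\theta_N(y)=\theta\}$ are disjoint, so only countably many have positive Lebesgue measure. This proves (b). ∎
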